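# Dimension Thresholds for Scatter Matrix Estimation under Kolmogorov Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kolmogorov dependence is a weak form of serial dependence implied by many standard time series assumptions. For coefficients decaying like $\exp(-n^{1/a})$, Qiu, Han, Liu, and Caffo (2021) estimated a $d$-dimensional quantile-based scatter matrix from $T$ observations at the rate $\sqrt{\log d/T}$, provided that $(\log d)^{2a+3}=o(T)$. We find the exact range of this rate for every $a>1$. Their estimator attains it if and only if $(\log d)^{2a-1}=O(T)$. Some estimator attains it if and only if $(\log d\,\log T)^a=O(T)$, and a median over blocks then does so. More generally, for regular coefficients $e^{-w(n)}$ ranging from polynomial to stretched exponential decay, the minimax rate is
$$\min\Big\{1,\ \sqrt{\log d/T}\; d^{\,\Theta(\log T/w(T))}\Big\}.$$
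As a consequence, estimation is strictly harder under Kolmogorov dependence than under strong mixing with the same coefficients.

**Keywords:** weak dependence; scatter matrix estimation; minimax rate; median of means

## 1 INTRODUCTION

Time series from finance and neuroimaging are often heavy-tailed, and the number of series may far exceed the number of time points. Quantile-based scatter matrices suit such data because they require no moments. To analyze them, Qiu et al. (2021) introduced the Kolmogorov dependence condition. They showed that, under regularity assumptions, it follows from vector autoregressive (VAR) models, mixing, weak dependence, and physical dependence. Their main estimation theorem (Theorem 3.3 there) gives the entrywise rate $\sqrt{\log d/T}$ for the median absolute deviation (MAD) scatter matrix when $(\log d)^{2a+3}=o(T)$. Here $a$ describes the decay of dependence, and $a=1$ corresponds to geometric decay.

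We ask how large $d$ can be before this rate is lost. Four lines of work bear on the question.

- **Weak dependence**: Kallabis and Neumann (2006) and Doukhan and Neumann (2007) derived exponential inequalities from bounds on covariances of products. For bounded variables, the latter bounds a sum by a multiple of $\sqrt{Tp}+p^{a+2}$ with probability $1-e^{-p}$. This is the origin of the exponent $2a+3$, and it is the best exponent we know of under that hypothesis.

- **Mixing and physical dependence**: Merlevède et al. (2011) obtained the exponent $a$ in place of $a+2$ for $\alpha$- and $\tau$-mixing sequences with $a>1$. Merlevède et al. (2009) treated geometric mixing. The 2011 proof uses coupling, which Kolmogorov dependence does not supply. Qiu et al. (2015) studied quantile-based scatter matrices under $\phi$-mixing, and Xu et al. (2026) studied robust autocovariance estimators under physical dependence.

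- **Medians over blocks**: This device goes back to Nemirovsky and Yudin (1983). Lerasle and Oliveira (2011) and Lovas and Tukora (2026) applied it to mixing data.

- **Limited independence**: Derksen et al. (2024), building on O'Donnell and Zhao (2018), constructed random signs whose products all have small means but whose sum has a heavy tail. Haramaty et al. (2018) showed that product tests hardly distinguish noisy $k$-wise independent variables from independent ones.

We make three contributions. First, we improve the analysis of the MAD estimator for every $a\ge0$. For $a>1$ the exponent $2a+3$ becomes $2a-1$, which is optimal for this estimator. Second, we show that a median over blocks keeps the rate up to $\log d\asymp T^{1/a}/\log T$. This exceeds the range that the inequality of Merlevède et al. (2011) gives for the MAD estimator even under mixing. Third, we prove that no estimator keeps the rate beyond this point. The last two results extend to slower decay, including polynomial decay, which the earlier theorem does not cover.

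The upper bounds use the Cantor-type sets of Merlevède et al. (2009, 2011). Because only products of indicators at a common threshold can be decoupled, we work with polynomials in place of exponential moments, in the spirit of Schmidt et al. (1995). The lower bound is inspired by the work on limited independence above. It uses interpolation at imaginary points to hide a whole sample from a different distribution inside a Kolmogorov dependent process.

### 1.1 Organization

Section 2 recalls the dependence condition, Section 3 states the results, and Section 4 discusses their scope. Appendix A proves the main theorems from the inequalities of Appendix B and the lemmas of Appendix C.

### 1.2 Notation

Throughout, $T\ge3$ and $d\ge2$. We write $\|\mathbf M\|_{\max}:=\max_{j,l}|\mathbf M_{jl}|$ and $\mathbb S_e:=\{\mathbf e_j,\mathbf e_j\pm\mathbf e_l:j\ne l\}$, where $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis. Thus $|\mathbb S_e|\le2d^2$. For a random variable $S$, let $\|S\|_p:=(\mathbb E|S|^p)^{1/p}$. Constants such as $C_a$ and $c_\gamma$ are positive, depend only on their subscripts, and may change between occurrences.

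## 2 KOLMOGOROV DEPENDENCE

**Definition 2.1** (Qiu et al. (2021)). Let $\rho(0)\ge\rho(1)\ge\cdots$ tend to $0$. A stationary real series $\{Z_t\}_{t\in\mathbb Z}$ is $(\Psi,\rho)$-Kolmogorov dependent if
$$\sup_{u\in\mathbb R}\Big|\operatorname{Cov}\Big\{\prod_{s\in\mathcal S}I(Z_s\le u),\prod_{t\in\mathcal T}I(Z_t\le u)\Big\}\Big|\le\Psi(|\mathcal S|,|\mathcal T|)\,\rho(\min\mathcal T-\max\mathcal S)$$
for all finite non-empty $\mathcal S,\mathcal T\subset\mathbb Z$ with $\max\mathcal S\le\min\mathcal T$. A stationary series $\{\boldsymbol X_t\}$ in $\mathbb R^d$ is $(\mathbb S_e,\Psi,\rho)$-Kolmogorov dependent if this holds for $\{\mathbf v^\top\boldsymbol X_t\}$ for every $\mathbf v\in\mathbb S_e$.

We allow any $\Psi$ with $\Psi(i,j)\le2^{i+j}$. This includes the choices $2j$ and $\beta(i+j)+(1-\beta)ij$, $\beta\in[0,1]$, of Qiu et al. (2021). Our upper bounds use the definition only through the following consequence.

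**Lemma 2.2.** Let $\{Z_t\}$ be $(\Psi,\rho)$-Kolmogorov dependent, fix $u\in\mathbb R$, and put $Y_t:=\{I(Z_t\le u)-\mathbb P(Z_t\le u)\}/3$. Then, for all $s_1\le\dots\le s_i\le t_1\le\dots\le t_j$,
$$\mathbb EY_t=0,\qquad|Y_t|\le1,\qquad|\operatorname{Cov}(Y_{s_1}\cdots Y_{s_i},Y_{t_1}\cdots Y_{t_j})|\le\rho(t_1-s_i).\tag{2.1}$$

*Proof.* Expand both products. Indicators are idempotent and $\rho$ is non-increasing, so a term that retains $r$ of the $i+j$ indicators contributes at most $3^{-i-j}2^r\rho(t_1-s_i)$ in absolute value. Finally, $\sum_r\binom{i+j}{r}2^r=3^{i+j}$. □

## 3 QUANTILE-BASED SCATTER MATRICES

Fix $q\in(0,1)$. Let $Q(Z;q):=\inf\{z:\mathbb P(Z\le z)\ge q\}$, and define the MAD by $\sigma^{\mathrm M}(Z):=Q(|Z-Q(Z;1/2)|;q)$. Sample medians and sample MADs are these functionals applied to the empirical distribution.

We observe $\boldsymbol X_1,\dots,\boldsymbol X_T$ from an $(\mathbb S_e,\Psi,\rho)$-Kolmogorov dependent series. Let $\mu_{\mathbf v}$ and $\sigma_{\mathbf v}$ be the median and the MAD of $\mathbf v^\top\boldsymbol X_1$, and let $\sigma_{\max}:=\max_{\mathbf v\in\mathbb S_e}\sigma_{\mathbf v}$. The MAD scatter matrix $\mathbf R$ has entries
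$$\mathbf R_{jj}=\sigma_{\mathbf e_j}^2,\qquad\mathbf R_{jl}=\tfrac14\big(\sigma_{\mathbf e_j+\mathbf e_l}^2-\sigma_{\mathbf e_j-\mathbf e_l}^2\big)\quad(j\ne l).$$
The estimator $\widehat{\mathbf R}$ replaces each MAD by its sample version.

**Condition 3.1.** There are $a\ge0$ and $1\le L_1\le L$ such that
$$\sum_{n\ge0}(n+1)^r\rho(n)\le L_1L^r(r!)^a\qquad\text{for all integers }r\ge0.$$

This is the decay assumption of Qiu et al. (2021, equations (3.2) and (C.1)), without their upper bound on $L$. The ordering $1\le L_1\le L$ can be arranged by enlarging the two numbers, which may depend on $(T,d)$.

**Condition 3.2.** For $\mathbf v\in\mathbb S_e$, the distribution functions $F_{\mathbf v}$ of $\mathbf v^\top\boldsymbol X_1$ and $\bar F_{\mathbf v}$ of $|\mathbf v^\top\boldsymbol X_1-\mu_{\mathbf v}|$ are continuous. There are $\eta,x_0>0$ such that, for $0<x\le x_0$ and both signs,
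$$\pm\{F_{\mathbf v}(\mu_{\mathbf v}\pm x)-1/2\}\ge\eta x,\qquad\pm\{\bar F_{\mathbf v}(\sigma_{\mathbf v}\pm x)-q\}\ge\eta x.\tag{3.1}$$

For $q=1/2$ this follows from the density bounds in their Condition 3.2. For other $q$ we keep the first requirement at the median, where the MAD is centered.

For $p\ge1$, define
$$\psi_a(p):=\begin{cases}p,&0\le a<1,\\ p\log(ep),&a=1,\\ p^a,&a>1.\end{cases}$$

**Theorem 3.3** (MAD estimator). Assume Conditions 3.1 and 3.2. For $\varepsilon\in(0,1)$, let $p:=\log(12d^2/\varepsilon)$ and
$$x:=\frac{C_a}{\eta}\Big\{\sqrt{\frac{L_1p}{T}}+\frac{L\psi_a(p)}{T}\Big\}.$$
If $x\le x_0$, then $\|\widehat{\mathbf R}-\mathbf R\|_{\max}\le4x(\sigma_{\max}+x)$ with probability at least $1-\varepsilon$.

This improves the theorem of Qiu et al. (2021) in two ways.

1. For fixed model parameters and $\log d=o(T)$, the rate is $\sqrt{\log d/T}$ under no further restriction if $a<1$, under $\log d\,(\log\log d)^2=O(T)$ if $a=1$, and under $(\log d)^{2a-1}=O(T)$ if $a>1$.

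2. The first term dominates whenever $L\le\sqrt{L_1Tp}/\psi_a(p)$. For fixed $\varepsilon$, the earlier restriction is of this form with $p^{a+2}$ in place of $\psi_a(p)$.

To go further we change the estimator. For an integer $1\le k\le T$, put $m:=\lfloor T/k\rfloor$ and $B_i:=\{(i-1)m+1,\dots,im\}$ for $i=1,\dots,k$. Compute the sample MAD scatter matrix on each block, and let $\widetilde{\mathbf R}^{(k)}$ be the entrywise median of the $k$ matrices.

**Condition 3.4.** There are $\gamma\in(0,1)$ and $L_1\ge1$ such that $\sum_{n\ge0}\rho(n)\le L_1$ and
$$\rho(n)\le T^{-k(n/T)^\gamma}\qquad\text{for }m\le n\le T.$$

By Lemma C.1, Condition 3.1 with $a>1$ implies Condition 3.4 with $\gamma=1/a$ as soon as $12L(2k\log T)^a\le T$.

**Theorem 3.5** (Median over blocks). Assume Conditions 3.2 and 3.4. For $\varepsilon\in(0,1)$, let $p:=\log(12d^2/\varepsilon)$ and
$$x:=\frac1\eta\sqrt{\frac{L_1k}{T}}\exp\Big\{C_\gamma\Big(1+\frac pk\Big)\Big\}.$$
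If $x\le x_0$, then $\|\widetilde{\mathbf R}^{(k)}-\mathbf R\|_{\max}\le4x(\sigma_{\max}+x)$ with probability at least $1-\varepsilon$.

The choice $k=\lceil p\rceil$ uses no information about $\rho$. Whenever it satisfies Condition 3.4, it removes the second term of Theorem 3.3.

We turn to optimality, taking $q=1/2$. Let $w:\{1,2,\dots\}\to[0,\infty)$ be non-decreasing. Suppose that, for some $\gamma\in(0,1)$ and all large $n$,
$$w(n)\ge2\log n\qquad\text{and}\qquad w(n)/n^\gamma\text{ is non-increasing}.\tag{3.2}$$
Examples are $n^{1/a}$ with $a>1$, $(\log n)^b$ with $b>1$, and $\theta\log n$ with $\theta\ge2$.

Let $\mathcal P_d(w)$ be the class of $(\mathbb S_e,\Psi,\rho)$-Kolmogorov dependent laws with $\Psi(i,j)=i+j$, $\rho(0)=1$, and $\rho(n)=e^{-w(n)}$ for $n\ge1$, which have $\sigma_{\max}\le1$ and satisfy Condition 3.2 with $x_0=1/4$ and $\eta=1/16$. The risk of an estimator $\mathbf E$ and the minimax risk are
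$$\mathfrak R(\mathbf E):=\inf\Big\{\Delta\ge0:\sup_{\mathbb P\in\mathcal P_d(w)}\mathbb P(\|\mathbf E-\mathbf R\|_{\max}>\Delta)\le\tfrac14\Big\},\qquad\mathfrak R^*:=\inf_{\mathbf E}\mathfrak R(\mathbf E).$$

**Theorem 3.6** (Minimax rate). Assume (3.2), and put $\tau:=\log T/w(T)$. For all $T\ge T_0(w)$ and all $d\ge2$,
$$c\min\Big\{1,\sqrt{\frac{\log d}{T}}\;d^{\,c_\gamma\tau}\Big\}\le\mathfrak R^*\le C_w\min\Big\{1,\sqrt{\frac{\log d}{T}}\;d^{\,C_\gamma\tau}\Big\},$$
where $c>0$ is an absolute constant.

**Theorem 3.7** (Sharpness for the MAD estimator). Let $w(n)=n^{1/a}$ with $a>1$. For all $T\ge T_0(a)$ and all $d\ge2$,
$$\mathfrak R(\widehat{\mathbf R})\ge c_a\min\Big\{1,\sqrt{\frac{\log d}{T}}+\frac{(\log d)^a}{T}\Big\}.$$

For this $w$, Condition 3.1 holds with $L_1$ and $L$ depending only on $a$, because $n^r\le(2a)^{ar}(r!)^a\exp(n^{1/a}/2)$. Theorems 3.3, 3.6, and 3.7 therefore give the following thresholds.

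**Corollary 1** (Dimension thresholds). Assume (3.2), $T\to\infty$, and $\log d=o(T)$. Then
$$\mathfrak R^*=O\big(\sqrt{\log d/T}\big)\iff\log d=O\big(w(T)/\log T\big).$$
If $w(n)=n^{1/a}$ with $a>1$, then also
$$\mathfrak R(\widehat{\mathbf R})=O\big(\sqrt{\log d/T}\big)\iff(\log d)^{2a-1}=O(T).$$

For example, when $a=2$ the earlier theorem requires $\log d=o(T^{1/7})$. The threshold is $T^{1/3}$ for $\widehat{\mathbf R}$ and $T^{1/2}/\log T$ for the best estimator. When $\rho(n)=n^{-\theta}$ we have $\tau=1/\theta$, so every estimator loses a power of $d$, however large $\theta$ is.

**Corollary 2** ($\alpha$-mixing). Assume (3.2), and restrict $\mathcal P_d(w)$ to laws under which each series $\{\mathbf v^\top\boldsymbol X_t\}$, $\mathbf v\in\mathbb S_e$, has strong mixing coefficients $\alpha(n)\le e^{-w(n)}$. For $T\ge T_0(w)$ and $\log d\le c_\gamma w(T)$, the minimax risk over this subclass is at most $C_w\sqrt{\log d/T}$.

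Hence, for $w(T)/\log T\ll\log d\le c_\gamma w(T)$, the rate $\sqrt{\log d/T}$ is attainable under strong mixing but not under Kolmogorov dependence.

## 4 DISCUSSION

Theorems 3.3 and 3.5 apply to the models that Qiu et al. (2021) showed to be Kolmogorov dependent, whenever the resulting coefficients decay as required. For their VAR models the decay is geometric, and the restriction $(\log d)^5=o(T)$ relaxes to $\log d\,(\log\log d)^2=O(T)$. Corollaries 1 and 2 show that, for slower decay, the generality of the condition costs a factor $\log T$ in the admissible $\log d$.

Two questions remain open. The constants in the exponents of Theorem 3.6 do not match, although this does not affect the thresholds. For $a=1$, we do not determine whether the factor $(\log\log d)^2$ is necessary.

## A PROOF OF MAIN RESULTS

Definition 2.1 concerns half-lines, and does not directly cover the series of absolute deviations. We therefore first reduce the MAD to six fixed half-lines.

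**Lemma A.1.** Let $F$ be a continuous distribution function with median $\mu$ and MAD $\sigma$ that satisfies (3.1), and let $0<x\le x_0$. Put
$$\mathcal U:=\{\mu\pm x,\ \mu\pm(\sigma+x),\ \mu\pm(\sigma-x)\}.$$
Suppose that a sample $\{z_t\}$ avoids $\mathcal U$ and that its empirical distribution function satisfies $|\widehat F-F|\le\eta x/3$ on $\mathcal U$. Then its MAD $\widehat\sigma$ satisfies $|\widehat\sigma^2-\sigma^2|\le4x(\sigma+x)$.

*Proof.* We have $\widehat F(\mu-x)<1/2<\widehat F(\mu+x)$, so the sample median $\widehat\mu$ is within $x$ of $\mu$.

Let $s\in\{\sigma-x,\sigma+x\}$. If $s\ge0$, the empirical distribution function of $\{|z_t-\mu|\}$ at $s$ equals $\widehat F(\mu+s)-\widehat F(\mu-s)$, which is within $2\eta x/3$ of $\bar F(s)$. If $s<0$, both functions vanish at $s$. By (3.1), the sample $q$-quantile of $\{|z_t-\mu|\}$ is within $x$ of $\sigma$.

Replacing $\mu$ by $\widehat\mu$ moves each absolute deviation, and hence each order statistic, by at most $x$. Thus $|\widehat\sigma-\sigma|\le2x$, which gives the claim. □

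### A.1 Proof of Theorem 3.3

*Proof.* Consider the at most $12d^2$ pairs $(\mathbf v,u)$ in which $\mathbf v\in\mathbb S_e$ and $u$ belongs to the set $\mathcal U$ of $F_{\mathbf v}$. By continuity, the projected samples almost surely avoid these points.

For each pair, $\widehat F_{\mathbf v}(u)-F_{\mathbf v}(u)=3T^{-1}\sum_{t=1}^TY_t$, with $Y_t$ as in Lemma 2.2. If $C_a$ is large enough, Theorem B.2 shows that this exceeds $\eta x/3$ in absolute value with probability at most $e^{-p}$. A union bound, Lemma A.1, and the definition of $\mathbf R$ finish the proof. □

### A.2 Proof of Theorem 3.5

*Proof.* Use the same pairs. Call a block bad for $(\mathbf v,u)$ if its empirical distribution function at $u$ differs from $F_{\mathbf v}(u)$ by more than $\eta x/3$.

Let $\Lambda$ be as in Theorem B.3. Since $m\ge T/(2k)$, we have $3\Lambda\sqrt{2L_1/m}\le\eta x/3$ when the constant defining $x$ is large enough. By Theorem B.3 and a union bound, with probability at least $1-\varepsilon$ every pair has fewer than $k/24$ bad blocks.

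Each matrix entry involves at most twelve pairs. By Lemma A.1, more than half of its $k$ estimates are then within $4x(\sigma_{\max}+x)$ of the true value. The same holds for their median. □

### A.3 Proof of Theorem 3.6

*Proof.* Write $W:=w(T)$ and $s:=\log d$. For large $T$, (3.2) gives $\tau\le1/2$, $W\le C_wT^\gamma$, and $w(4T)\le4W$.

**Upper bound.** Take $\varepsilon=1/4$, so that $p=\log(48d^2)\le8s$. Let $L_1:=\sum_n\rho(n)<\infty$ and $k:=\min\{\lceil p\rceil,\lfloor1/\tau\rfloor\}$. Since $k\le C_wT^\gamma$, the block length $m$ tends to infinity uniformly in $d$. For large $T$ and $m\le n\le T$, (3.2) gives
$$w(n)\ge(n/T)^\gamma W\ge(n/T)^\gamma k\log T,$$
so Condition 3.4 holds. Moreover, $k\le2p$ and $p/k\le1+2p\tau$. The number $x$ in Theorem 3.5 is therefore at most $C_w\sqrt{s/T}\,d^{C_\gamma\tau}$. If $x\le1/4$, then $\mathfrak R(\widetilde{\mathbf R}^{(k)})\le5x$. The zero matrix always has risk at most $1$, so $\mathfrak R^*\le\min\{1,5x\}$.

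**Reduction of the lower bound to testing.** Let $\phi=1$ on $[-1/2,1/2]$ and $\phi=-1$ on the rest of $[-1,1]$. For $|\delta|\le1$, let $\nu_\delta$ have density $(1+\delta\phi)/2$ on $[-1,1]$. For $0\le\delta\le1/2$, its median is $0$, its MAD is $\sigma(\delta)=1/\{2(1+\delta)\}\in[1/3,1/2]$, and
$$\sigma(0)^2-\sigma(\delta)^2\ge\delta/4.\tag{A.1}$$

For such $\delta$, the density of $\nu_\delta$ is at least $1/4$ on $[-1,1]$. Let $Z\sim\nu_\delta$ and $Z'\sim\nu_0$ be independent. The density of $Z\pm Z'$ is symmetric, at most $1/2$, and at least $(2-|z|)/8\ge1/16$ for $|z|\le3/2$. Also $\mathbb P(|Z\pm Z'|\le1)\ge1/2$, so the MAD of $Z\pm Z'$ lies in $[1/2,1]$. All these laws thus satisfy (3.1) with $x_0=1/4$ and $\eta=1/16$.

Let $P$ be the law of a stationary real series with marginal $\nu_0$, and let $P^T$ be the law of its first $T$ terms. Under $\mathbb P_0$, the $d$ coordinate series are independent with law $P$. Under $\mathbb P_j$, the $j$-th of them is replaced by an i.i.d. $\nu_\delta$ series. Call $P$ *admissible* if $\mathbb P_0,\dots,\mathbb P_d\in\mathcal P_d(w)$ for all $0\le\delta\le1/2$. By the preceding paragraph, only the dependence condition has to be checked.

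Suppose that $P$ is admissible, $0<\delta\le1/2$, and the likelihood ratio $\mathcal L:=\mathrm d\nu_\delta^{\otimes T}/\mathrm dP^T$ exists. We claim that
$$\mathbb E_P\mathcal L^2\le1+d/4\quad\Longrightarrow\quad\mathfrak R^*\ge\delta/8.\tag{A.2}$$
This is the usual mixture argument (see Tsybakov, 2009). On the sample, the likelihood ratio of $d^{-1}\sum_{j=1}^d\mathbb P_j$ to $\mathbb P_0$ is an average of $d$ independent copies of $\mathcal L$. Its variance is at most $1/4$, so the total variation distance is at most $1/4$.

Suppose an estimator had risk below $\delta/8$, and consider the event that all its diagonal entries are at distance less than $\delta/8$ from $1/4$. This event has probability at least $3/4$ under $\mathbb P_0$. By (A.1), it has probability at most $1/4$ under each $\mathbb P_j$, $j\ge1$. This contradiction proves (A.2).

Call a probability measure $D$ on $[-1,1]^n$ *$\beta$-flat* if its one-dimensional marginals are $\nu_0$ and
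$$\Big|\int\prod_{t=1}^nh_t(y_t)\,D(\mathrm dy)-\prod_{t=1}^n\int h_t\,\mathrm d\nu_0\Big|\le\beta$$
for all Borel functions $h_t:[-1,1]\to[0,1]$. For large $T$ and $0<\delta\le1/2$,
$$\text{if an }e^{-5W}\text{-flat }D\text{ on }[-1,1]^{2T}\text{ satisfies }D\ge\frac{24}{d}\,\nu_\delta^{\otimes2T},\text{ then }\mathfrak R^*\ge\frac\delta8.\tag{A.3}$$
Indeed, $4e^{-5W}\le e^{-w(4T)}$, so Lemma C.3 gives an admissible $P$ with $\mathcal L\le d/4$. Since $\mathbb E_P\mathcal L=1$, (A.2) applies.

**Choice of the alternatives.** Put $b:=(1-\gamma)/4$ and $c_\gamma:=b/24$. The following cases cover all $d$.

(i) Suppose $s\tau\le120/b$, so that $d^{c_\gamma\tau}\le e^5$. Take $P$ to be i.i.d., which is admissible, and $\delta^2:=\min\{1/4,\log(1+d/4)/T\}$. Then $\mathbb E_P\mathcal L^2=(1+\delta^2)^T\le1+d/4$. Since $\log(1+d/4)$ is at least a constant multiple of $s$, (A.2) gives the bound.

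(ii) Suppose $s\ge6W$. For $0\le\pi\le1/2$ and $0\le\delta\le1$, the mixture
$$D=(1-2\pi)\nu_0^{\otimes n}+\pi\nu_\delta^{\otimes n}+\pi\nu_{-\delta}^{\otimes n}\tag{A.4}$$
is $2\pi$-flat. Take $n=2T$, $\pi=24/d$, and $\delta=1/2$. For large $T$ we have $2\pi\le48e^{-6W}\le e^{-5W}$, so (A.3) gives $\mathfrak R^*\ge1/16$.

(iii) Suppose $s\tau>120/b$ and $s<6W$. Put
$$n:=2T,\qquad k:=\Big\lceil\frac5{b\tau}\Big\rceil\le\frac6{b\tau},\qquad\vartheta:=\sqrt{k/n},\qquad\delta:=\sqrt{s/n}\;e^{c_\gamma\tau s}.$$
Then $s/k\ge20$, so $\vartheta\le\delta$. Since $s\le C_wT^\gamma$ and $\tau s\le6\log T$, for large $T$ we have
$$\delta\le C_wT^{-2b+b/4}\le T^{-b}\le1/2,\qquad\delta^k\le T^{-bk}\le e^{-5W}.$$
Using $\log(13\sqrt y)\le y/4$ for $y\ge20$, we also get
$$k\log(13\delta/\vartheta)=k\log\big(13\sqrt{s/k}\big)+kc_\gamma\tau s\le s/4+s/4.$$
Hence $\pi:=24/d$ satisfies $\pi(13\delta/\vartheta)^k\le24e^{-s/2}\le1$, as $s\ge20$. Lemma C.2 supplies the measure required in (A.3). Therefore $\mathfrak R^*\ge\delta/8$, which is the asserted bound. □

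### A.4 Proof of Theorem 3.7

*Proof.* Theorem 3.6 gives $\mathfrak R(\widehat{\mathbf R})\ge c\min\{1,\sqrt{\log d/T}\}$. Put
$$n:=\big\lfloor\tfrac12\min\{T,(\tfrac14\log d)^a\}\big\rfloor,$$
and let $A$ be a large absolute constant. If $n<A\sqrt T$, then $\min\{1,(\log d)^a/T\}\le C_aT^{-1/2}$, and the preceding bound suffices. Assume $n\ge A\sqrt T$, so that $\log d\ge T^{1/(2a)}$. It is enough to prove $\mathfrak R(\widehat{\mathbf R})\ge n/(8T)$.

Take $D$ from (A.4) with $\delta=1$ and $\pi=d^{-1/2}$. For large $T$ we have $8\pi\le d^{-1/4}\le e^{-w(2n)}$, so the process of Lemma C.3 is admissible. Work under the corresponding $\mathbb P_0$, and label each vector $V_s$ in that lemma by its mixture component: $0$, $1$, or $-1$.

Call a coordinate *special* if time $1$ is active, $V_1$ has label $1$, and $V_2,\dots,V_T$ have label $0$. For large $T$, this has probability at least $\pi(1-2T\pi)/(en)\ge\pi/(3T)$. Since $d\pi/T\to\infty$, some coordinate is special with probability at least $0.9$.

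Condition on all marks and labels, and let $j$ be the first special coordinate. Its observations are independent, $n$ of them with law $\nu_1$ and the others with law $\nu_0$. At each point, their empirical distribution function has variance at most $1/(4T)$, and its mean is the distribution function of $\nu_{n/T}$.

Apply Chebyshev's inequality and Lemma A.1 with $x=A_0/\sqrt T$, where $A_0$ is a large absolute constant. With conditional probability at least $0.9$, we obtain $|\widehat{\mathbf R}_{jj}-\sigma(n/T)^2|\le3x$. The true entry is $\sigma(0)^2$. By (A.1), if $A>24A_0$, the error exceeds $n/(8T)$ with probability at least $0.81$. □

### A.5 Proof of Corollary 2

*Proof.* Take $\varepsilon=1/4$ and $k=\lceil p\rceil$. Then $\Lambda$ in Theorem B.3 is bounded by a constant depending only on $\gamma$. In the proof of that theorem, replace $H_i$ by $\min\{H_i,\Lambda^2\}$.

For bounded non-negative $U$ and $V$, integrating over their level sets gives $|\operatorname{Cov}(U,V)|\le\alpha\|U\|_\infty\|V\|_\infty$, where $\alpha$ is the mixing coefficient between them. The factor $T^{2^j}$ in (B.4) can therefore be replaced by $(\Lambda^2)^{2^j}$. The rest of the proof is unchanged, so Theorem 3.5 holds with the base $T$ in Condition 3.4 replaced by $\Lambda^2$.

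As in Section A.3, this condition holds for large $T$ when $2k\log\Lambda\le w(T)$. That inequality follows from $\log d\le c_\gamma w(T)$ for small $c_\gamma$. The resulting $x$ is at most $C_w\sqrt{\log d/T}$, which is below $x_0$ for large $T$. □

## B CONCENTRATION INEQUALITIES UNDER WEAK DEPENDENCE

In this appendix $Y_1,\dots,Y_T$ satisfy (2.1) with non-increasing $\rho$. Stationarity is not needed. Set $Y_t:=0$ for all other $t\in\mathbb Z$, which preserves (2.1), and write $S_A:=\sum_{t\in A}Y_t$.

For a polynomial $f$, let $\|f\|_*$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. If all variables in $f$ precede those in $f'$ by at least $g$ time units, (2.1) gives
$$|\operatorname{Cov}\{f(Y),f'(Y)\}|\le\|f\|_*\|f'\|_*\,\rho(g).\tag{B.1}$$
If $\sum_n\rho(n)\le L_1$, it also gives
$$\mathbb ES_A^2\le2L_1|A|.\tag{B.2}$$

Given positive integers $\ell,g_1,\dots,g_J$, define $\mathcal C_0:=\{1,\dots,\ell\}$, $n_0:=\ell$, and
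$$\mathcal C_j:=\mathcal C_{j-1}\cup(\mathcal C_{j-1}+n_{j-1}+g_j),\qquad n_j:=2n_{j-1}+g_j.$$
A *set of level $j$* is an integer translate of $\mathcal C_j$. It has $2^j\ell$ elements. For $j\ge1$, it consists of two sets of level $j-1$ at distance $g_j+1$. Put $G:=\sum_{j=1}^Jg_j/(2^j\ell)$.

**Lemma B.1.** If $2^J\ell\le N<2^{J+1}\ell$, there is a family $\mathcal F$ of at most $(3+G)2^J\ell$ sets of level $J$ that covers each of $1,\dots,N$ exactly $2^J\ell$ times.

*Proof.* We have $\mathcal C_J\subseteq\{1,\dots,n_J\}$ and $n_J=(1+G)2^J\ell$. Take the translates $z+\mathcal C_J$ with $1-n_J\le z\le N-1$. □

**Theorem B.2.** Under Condition 3.1, for every $p\ge1$,
$$\mathbb P\Big[\Big|\sum_{t=1}^TY_t\Big|>C_a\big\{\sqrt{L_1Tp}+L\psi_a(p)\big\}\Big]\le e^{-p}.$$

*Proof.* By Markov's inequality and rounding $p$ up, it suffices to prove $\|\sum_tY_t\|_p\le C_a\{\sqrt{L_1Tp}+L\psi_a(p)\}$ for even integers $p$. Put $\ell:=\lceil L\rceil\le2L$. The claim is trivial if $T<\ell$. Otherwise, choose $J$ with $2^J\ell\le T<2^{J+1}\ell$, and set
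$$y_j:=\frac{2^j}{\psi_a(p)},\qquad h_j:=p\log(1+ey_j),\qquad g_j:=\big\lceil6L(\lceil h_j\rceil+2j)^a\big\rceil.$$

We first show that $G\le C_a$. By the choice of $g_j$, we have $G\le C_a(1+\sum_j2^{-j}h_j^a)$. For $a<1$, the sum is bounded because $h_j\le e2^j$. For $a\ge1$, write
$$\sum_j2^{-j}h_j^a=\frac{p^a}{\psi_a(p)}\sum_j\frac{\log^a(1+ey_j)}{y_j}.$$
The $y_j$ form a geometric progression of ratio $2$, so the terms with $y_j>1$ add up to at most $C_a$. Each remaining term is at most $e^ay_j^{a-1}$. These add up to at most $C_a$ if $a>1$, and to at most $e\log_2\psi_1(p)\le C\log(ep)$ if $a=1$. In both cases $G\le C_a$.

Next, define
$$\lambda:=\min\Big\{\frac{p}{\ell\psi_a(p)},\sqrt{\frac p{L_1T}}\Big\},\qquad b:=2L_1\ell\lambda^2,\qquad M(A):=\sum_{r=0}^p\frac{\lambda^r|\mathbb ES_A^r|}{r!}.$$
Let $M_j\ge1$ be the maximum of $M(A)$ over sets of level $j$. At level $0$ we have $|\lambda S_A|\le1$ and $\mathbb ES_A=0$, so (B.2) gives $M_0\le1+b$.

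Let $A=A'\cup A''$ have level $j\ge1$, and put $z:=\lambda|A|\le py_j$. Expanding $(S_{A'}+S_{A''})^r$ and applying (B.1) to each term gives
$$M(A)\le M(A')M(A'')+\rho(g_j)\sum_{r=2}^p\frac{z^r}{r!}.\tag{B.3}$$
For $1\le r\le p$, the geometric mean of $p,p-1,\dots,p-r+1$ is at least $(p!)^{1/p}\ge p/e$. Thus $1/r!\le\binom pr(e/p)^r$, and
$$\sum_{r=2}^p\frac{z^r}{r!}\le z^2\sum_{r=0}^p\frac{z^r}{r!}\le z^2(1+ez/p)^p\le z^2e^{h_j}.$$
By Lemma C.1, $\rho(g_j)\le(L_1/L)e^{-h_j-2j}$. The last term of (B.3) is therefore at most $(L_1/L)e^{-2j}4^j\ell^2\lambda^2\le b$. Hence $M_j\le e^bM_{j-1}^2$, and
$$\log M_J\le2^{J+1}b\le4L_1T\lambda^2\le4p.$$
Since $p$ is even, every set $A$ of level $J$ satisfies $\|S_A\|_p\le(p!M_J)^{1/p}/\lambda\le e^4p/\lambda$.

Finally, Lemma B.1 gives $\sum_tY_t=(2^J\ell)^{-1}\sum_{A\in\mathcal F}S_A$. By Minkowski's inequality, $\|\sum_tY_t\|_p\le(3+G)e^4p/\lambda$, as required. □

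**Theorem B.3.** Assume Condition 3.4. For $p\ge1$ and $\Lambda:=\exp\{C_\gamma(1+p/k)\}$,
$$\mathbb P\Big[\#\big\{i\le k:|S_{B_i}|>\Lambda\sqrt{2L_1m}\big\}\ge k/24\Big]\le e^{-p}.$$

*Proof.* We apply the Cantor construction to the block indices, with
$$\ell=1,\qquad2^J\le k<2^{J+1},\qquad g_j:=\big\lceil(T/m)(2^j/k)^{1/\gamma}\big\rceil.$$
Since $T/m\le2k$,
$$3+G\le4+2\sum_{j=1}^J(2^j/k)^{1/\gamma-1}\le K:=4+\frac2{1-2^{1-1/\gamma}}.$$
The integer $n=\min\{g_jm,T\}$ lies in $[m,T]$ and is at least $T(2^j/k)^{1/\gamma}$. Condition 3.4 therefore gives $\rho(g_jm)\le\rho(n)\le T^{-2^j}$.

Put $H_i:=1+S_{B_i}^2/(2L_1m)$ for $1\le i\le k$, and $H_i:=1$ for other $i$. Write $H_A:=\prod_{i\in A}H_i$. By (B.2), $\mathbb EH_i\le2$. As a polynomial in the $Y_t$, each $H_i$ satisfies $\|H_i\|_*\le1+m/2\le T$. For $A=A'\cup A''$ of level $j\ge1$, (B.1) yields
$$\mathbb EH_A\le\mathbb EH_{A'}\,\mathbb EH_{A''}+T^{2^j}\rho(g_jm)\le2\,\mathbb EH_{A'}\,\mathbb EH_{A''},\tag{B.4}$$
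where we used $H_i\ge1$. By induction, $2\mathbb EH_A\le4^{2^j}$ at level $j$.

Suppose that at least $k/24$ indices satisfy the inequality in the statement. By Lemma B.1 and averaging, some $A\in\mathcal F$ contains at least $k/(24K)$ of them, so $H_A\ge\Lambda^{k/(12K)}$. By Markov's inequality and a union bound over $\mathcal F$, this has probability at most
$$Kk\,4^k\Lambda^{-k/(12K)}\le(8K)^k\Lambda^{-k/(12K)}.$$
The right side is at most $e^{-p}$ once $\log\Lambda\ge12K\{\log(8K)+p/k\}$. □

## C SUPPORTING LEMMAS

The first lemma converts Condition 3.1 into pointwise decay. The other two construct the processes used in the lower bounds, in the notation of Section A.3.

**Lemma C.1.** Under Condition 3.1, $\rho(n)\le(L_1/L)e^{-r}$ for all integers $r\ge1$ and $n\ge6Lr^a$. If also $a>1$ and $12L(2k\log T)^a\le T$, then Condition 3.4 holds with $\gamma=1/a$.

*Proof.* By monotonicity,
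$$\rho(n)\frac{n^{r+1}}{r+1}\le\sum_{i=0}^n(i+1)^r\rho(i)\le L_1L^rr^{ar}.$$
For $n\ge6Lr^a$, this gives $\rho(n)\le(L_1/L)(r+1)6^{-r}\le(L_1/L)e^{-r}$.

For the second claim, let $m\le n\le T$, $y:=k(n/T)^{1/a}\log T$, and $r:=\lceil y\rceil\le2\max\{1,y\}$. The hypothesis gives both $6L(2y)^a\le n$ and $6L2^a\le T/(2k)\le n$. Hence $n\ge6Lr^a$, so $\rho(n)\le e^{-y}$. Summability is the case $r=0$ of Condition 3.1. □

**Lemma C.2.** Let $k,n$ be positive integers and let $\pi>0$. Suppose that $\vartheta:=\sqrt{k/n}\le\delta\le1/2$ and $\pi(13\delta/\vartheta)^k\le1$. Then there is a $\delta^k$-flat probability measure $D$ on $[-1,1]^n$ with $D\ge\pi\nu_\delta^{\otimes n}$.

*Proof.* For $z\in\mathbb C$, let $\Pi_z(y):=\prod_{t=1}^n\{1+z\phi(y_t)\}$. Then $\Pi_\delta$ is the density of $\nu_\delta^{\otimes n}$ with respect to $\nu_0^{\otimes n}$. Take the imaginary nodes $z_j:=\mathrm i\vartheta j/k$, $0\le j\le k$, and the Lagrange weights
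$$c_j:=\prod_{l\ne j}\frac{\delta-z_l}{z_j-z_l}.$$
They satisfy $\sum_jc_jz_j^r=\delta^r$ for $0\le r\le k$. Since $|\delta-z_l|\le\sqrt2\delta$,
$$\sum_j|c_j|\le\Big(\frac{\sqrt2\,\delta k}{\vartheta}\Big)^k\sum_{j=0}^k\frac1{j!(k-j)!}\le\Big(\frac{2\sqrt2\,e\,\delta}{\vartheta}\Big)^k.$$
Because the nodes are imaginary and $\phi=\pm1$, we have $|\Pi_{z_j}|\le(1+\vartheta^2)^{n/2}\le e^{k/2}$ everywhere. As $2\sqrt2e^{3/2}<13$, the hypothesis gives $\pi e^{k/2}\sum_j|c_j|\le1$. Consequently,
$$f:=1+\pi\Pi_\delta-\pi\operatorname{Re}\sum_jc_j\Pi_{z_j}\ \ge\ \pi\Pi_\delta\ \ge\ 0.$$

Expanding the products gives
$$f(y)=1+\sum_{A\subseteq\{1,\dots,n\}}b_{|A|}\prod_{t\in A}\phi(y_t),\qquad b_r:=\pi\Big(\delta^r-\operatorname{Re}\sum_jc_jz_j^r\Big).$$
Here $b_r=0$ for $r\le k$, and $|b_r|\le2\delta^r\le\delta^k$ for $r>k$. Since $\int\phi\,\mathrm d\nu_0=0$ and $b_0=b_1=0$, the measure $D:=f\,\nu_0^{\otimes n}$ is a probability measure with marginals $\nu_0$. It dominates $\pi\nu_\delta^{\otimes n}$.

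Given $h_t:[-1,1]\to[0,1]$, put $u_t:=\int h_t\,\mathrm d\nu_0$ and $v_t:=\int h_t\phi\,\mathrm d\nu_0$. Then $|v_t|=|\int(1-h_t)\phi\,\mathrm d\nu_0|\le1-u_t$. It follows that
$$\Big|\int\prod_th_t\,\mathrm dD-\prod_tu_t\Big|\le\delta^k\sum_A\prod_{t\in A}|v_t|\prod_{t\notin A}u_t=\delta^k\prod_t(u_t+|v_t|)\le\delta^k.\qquad\square$$

**Lemma C.3.** Let $n\ge2$, and let $D$ be $\beta$-flat on $[-1,1]^n$ with $4\beta\le e^{-w(2n)}$. For $s\in\mathbb Z$, take marks $U_s\sim\mathrm{Bernoulli}(1/n)$, vectors $V_s\sim D$, and variables $Z^0_s\sim\nu_0$, all independent. Call $s$ *active* if $U_s=1$ and $U_{s+1}=\dots=U_{s+n-1}=0$. For each active $s$, set $(Z_s,\dots,Z_{s+n-1}):=V_s$. At all other times, set $Z_t:=Z_t^0$.

Then the law $P$ of $\{Z_t\}$ is admissible. If moreover $n=2T$ and $D\ge\pi\nu_\delta^{\otimes n}$, then $P^T\ge(\pi/6)\nu_\delta^{\otimes T}$.

*Proof.* Active times are at least $n$ apart, so the process is well defined. It is stationary with marginal $\nu_0$. The variable $Z_t$ depends only on the triples $(U_s,V_s,Z^0_s)$ with $|s-t|<n$. Thus the covariance in Definition 2.1 vanishes at gaps of at least $2n$. At gap $0$, the required bound is trivial.

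Let $\mathcal I\subset\mathbb Z$ be finite, and let $h_t:[-1,1]\to[0,1]$. Given the marks, the inserted vectors and the remaining observations are independent, and at most $|\mathcal I|$ of the vectors meet $\mathcal I$. Flatness and a telescoping sum give
$$\Big|\mathbb E\prod_{t\in\mathcal I}h_t(Z_t)-\prod_{t\in\mathcal I}\int h_t\,\mathrm d\nu_0\Big|\le|\mathcal I|\beta.$$

Under any of $\mathbb P_0,\dots,\mathbb P_d$, a direction $\mathbf v\in\mathbb S_e$ involves at most two independent coordinate series. Conditionally on one of them, $\prod_{t\in\mathcal I}I(\mathbf v^\top\boldsymbol X_t\le u)$ is a product of the above form in the other. Replacing the two series by i.i.d. ones, one at a time, yields
$$\big|\mathbb P(\mathbf v^\top\boldsymbol X_t\le u\text{ for all }t\in\mathcal I)-F_{\mathbf v}(u)^{|\mathcal I|}\big|\le2|\mathcal I|\beta.$$
For disjoint $\mathcal S$ and $\mathcal T$, apply this to $\mathcal S$, $\mathcal T$, and $\mathcal S\cup\mathcal T$. The covariance in Definition 2.1 is then at most
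$$4(|\mathcal S|+|\mathcal T|)\beta\le(|\mathcal S|+|\mathcal T|)e^{-w(2n)}$$
in absolute value. This covers the gaps from $1$ to $2n$ and proves admissibility.

Now let $n=2T$. The $T$ events $\{s\text{ is active}\}$, $2-T\le s\le1$, are disjoint. Each has probability $n^{-1}(1-1/n)^{n-1}\ge1/(en)$, so their union has probability at least $1/(2e)>1/6$. Conditionally on any one of them, $(Z_1,\dots,Z_T)$ is a fixed subvector of a vector with law $D$. Its conditional law therefore dominates $\pi\nu_\delta^{\otimes T}$. □

## References

Derksen, H., Ivanov, P., Lee, C. H., and Viola, E. (2024). Pseudorandomness, symmetry, smoothing: I. *arXiv:2405.13143*.

Doukhan, P. and Neumann, M. H. (2007). Probability and moment inequalities for sums of weakly dependent random variables, with applications. *Stochastic Processes and their Applications*, 117(7):878–903.

Haramaty, E., Lee, C. H., and Viola, E. (2018). Bounded independence plus noise fools products. *SIAM Journal on Computing*, 47(2):493–523.

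Kallabis, R. S. and Neumann, M. H. (2006). An exponential inequality under weak dependence. *Bernoulli*, 12(2):333–350.

Lerasle, M. and Oliveira, R. I. (2011). Robust empirical mean estimators. *arXiv:1112.3914*.

Lovas, A. and Tukora, M. (2026). Robust nonparametric methods for $\alpha$-mixing sequences via median-of-means. *arXiv:2610.15974*.

Merlevède, F., Peligrad, M., and Rio, E. (2009). Bernstein inequality and moderate deviations under strong mixing conditions. In *High Dimensional Probability V: The Luminy Volume*, pages 273–292.

Merlevède, F., Peligrad, M., and Rio, E. (2011). A Bernstein type inequality and moderate deviations for weakly dependent sequences. *Probability Theory and Related Fields*, 151(3–4):435–474.

Nemirovsky, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

O'Donnell, R. and Zhao, Y. (2018). On closeness to $k$-wise uniformity. In *Proceedings of APPROX/RANDOM 2018*.

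Qiu, H., Han, F., Liu, H., and Caffo, B. (2015). Robust portfolio optimization. In *Advances in Neural Information Processing Systems 28*, pages 46–54.

Qiu, H., Han, F., Liu, H., and Caffo, B. (2021). Kolmogorov dependence theory. Manuscript, April 3, 2021.

Schmidt, J. P., Siegel, A., and Srinivasan, A. (1995). Chernoff–Hoeffding bounds for applications with limited independence. *SIAM Journal on Discrete Mathematics*, 8(2):223–250.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Xu, H., Guerrier, S., Li, R., and Ke, Y. (2026). On tail-robust autocovariance matrix estimation for high-dimensional and potentially nonstationary time series. *arXiv:2609.04418*.
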